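\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}

\title{Perturbations of copulas and the loss of $\psi$-mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex combination of two copulas that generate $\psi$-mixing Markov chains need not generate a $\psi$-mixing chain, even if both copulas are symmetric and all their fold products generate $\psi$-mixing chains. This answers a question of Longla, Mous-Abou and Ngongo. We find the exact lags at which finite $\psi$-coefficients of the components restore the property. We determine which sets of fold products of finitely many copulas can have bounded densities, and we characterize the copulas $D$ such that convex perturbation by $D$ always preserves $\psi$-mixing. For finite convex combinations of symmetric $\psi$-mixing copulas, a weaker inequality survives, and we find its optimal exponent at every lag. On $N$ states, the average of two symmetric transition matrices with $\psi$-mixing time at most $3$ has worst-case $\psi$-mixing time $(2+o(1))\log_2\log N$.
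\end{abstract}

\section{Introduction}
A copula that nearly fits a time series is often corrected by averaging it with a second copula. Limit theorems for the corrected model rest on mixing conditions, so one needs to know which of them survive this operation. By Longla and Peligrad (2012) and Longla (2015), each of $\beta$-, $\rho$-, $\phi$- and $\psi'$-mixing passes from a single component to a whole convex combination. The stronger $\psi$-mixing condition, which goes back to Blum et al. (1963), is based on the coefficient
$$\psi(\mathscr A,\mathscr B)=\sup_{A\in\mathscr A,\ B\in\mathscr B,\ P(A)P(B)>0}\frac{|P(A\cap B)-P(A)P(B)|}{P(A)P(B)}.$$
Longla (2015) observed that one $\psi$-mixing component is not enough. In their study of perturbations of copulas, Longla et al. (2021, Theorem 2.3.3) asserted that it is enough for all components to be $\psi$-mixing. Their argument needs every component to have a finite coefficient at lag one. Longla, Mous-Abou and Ngongo (2021) noticed that the proof was incomplete. They kept the statement for components with $\psi_1<1$, and in their Section 5 they posed the general case as an open question. We are not aware of a later answer.

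We show that the answer is negative, and we determine how much of the assertion can be saved. Among the $\psi$-mixing components, one may be arbitrary if the others have $\psi_1<\infty$. If all are symmetric, $\psi_2<\infty$ suffices for the others. Neither lag can be increased. Behind these thresholds is a classification: apart from passing to longer products and to transposes, the Cauchy--Schwarz inequality is the only rule by which bounded densities of some fold products force bounded densities of others. We also give a necessary and sufficient condition on a copula $D$ for $(1-\theta)C+\theta D$, $0<\theta<1$, to be $\psi$-mixing whenever $C$ is. Finally, we measure exactly how much can be lost in the symmetric case.

Some ideas in the constructions come from other settings. Sets whose measures are successive squares were used by Kozma (2007) and by Hermon (2018). The latter showed that a bounded change of edge weights can multiply the uniform mixing time of a graph on $N$ vertices by a factor of order $\log\log N$. Our use of words without repetitions follows the construction by Morse and Hedlund (1944) of a semigroup that is not nilpotent although all its elements are. Averaging a kernel with its adjoint, as in Example \ref{simple}, was used by Chlebicka et al. (2023) to destroy geometric ergodicity. A related stability question for sums of quantum generators is studied by Monta\~n\`a-L\'opez et al. (2026).

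Subsections 1.1 to 1.3 fix the notation and collect some elementary facts. Section 2 states the results, on convex combinations (2.1), fold products (2.2), perturbations that preserve $\psi$-mixing (2.3) and symmetric copulas (2.4). Section 3 contains examples, and Section 4 contains the proofs.

\subsection{Copulas and Markov operators}
A copula $C$ is the distribution function of a pair $(X,Y)$ with uniform marginals on $[0,1]$. For Borel sets we write $C[E,F]=P(X\in E,Y\in F)$, and $|E|$ is the Lebesgue measure of $E$. We use the same letter for the operator $Cf(u)=\mathbb E(f(Y)\mid X=u)$. It preserves positivity and integrals, it is a contraction of every $L^p$, and $C[E,F]=\langle 1_E,C1_F\rangle$.

The fold product $C*D$ of Darsow et al. (1992) corresponds to composition of operators and is written $CD$. In the stationary Markov chain generated by $C$, the copula of $(X_0,X_n)$ is $C^n$. The transpose $C^T(u,v)=C(v,u)$ gives the adjoint operator, so symmetric copulas correspond to reversible chains. The copula $M(u,v)=\min(u,v)$ acts as the identity, and $\Pi(u,v)=uv$ as the projection onto constants.

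\subsection{Perturbations and fold products}
The perturbation of $C$ by $D$ with parameter $\theta\in(0,1)$ is $(1-\theta)C+\theta D$. All convex combinations in this paper are finite. The $n$-th power of a convex combination with positive weights is a convex combination, again with positive weights, of all fold products of $n$ components.

We index such products by words. Let $\Sigma$ be a finite alphabet with an involution $a\mapsto a^*$, and put $(a_1\cdots a_n)^*=a_n^*\cdots a_1^*$. A \emph{family of copulas over $\Sigma$} is a family $(C_a)_{a\in\Sigma}$ with $C_{a^*}=C_a^T$. For $w=a_1\cdots a_n$ we set $C_w=C_{a_1}\cdots C_{a_n}$. A letter with $a^*=a$ stands for a symmetric copula, and a pair $a\ne a^*$ stands for an arbitrary copula and its transpose. A \emph{subword} always consists of consecutive letters.

\subsection{Mixing coefficients and bounded densities}
With suprema over sets of positive measure, let
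$$\kappa(C)=\sup_{E,F}\frac{C[E,F]}{|E||F|},\qquad \psi(C)=\sup_{E,F}\Big|\frac{C[E,F]}{|E||F|}-1\Big|,\qquad \rho(C)=\|C-\Pi\|_{L^2\to L^2}.$$
The first two are finite exactly when $C$ has a bounded density $c$. They then equal $\|c\|_\infty$ and $\|c-1\|_\infty$. Also $\rho(C)\le\min(1,\psi(C))$.

By the Markov property, the $\psi$-coefficient of the chain at lag $n$ is $\psi_n(C)=\psi(C^n)$, which is nonincreasing in $n$ (see Bradley (2005)). We call $C$ \emph{$\psi$-mixing} if $\psi_n(C)\to0$. Omitting the absolute value, as Longla et al. (2021) do, gives the same class of copulas, because $c\le1+\delta$ forces the density of $C^2$ to be at least $1-\delta^2$.

The following facts are standard; compare Bradley (1983) for the second. We include their short proofs.

\begin{proposition}\label{basic}
Let $C,U,L,V$ be copulas.
\begin{enumerate}
\item $\kappa(ULV)\le\kappa(L)$ and $\kappa(ULV)^2\le\kappa(UU^T)\,\kappa(V^TV)$.
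\item $C$ is $\psi$-mixing if and only if $\kappa(C^n)<\infty$ and $\rho(C^n)<1$ for some $n$.
\item A convex combination with positive weights and at least one $\psi$-mixing component is $\psi$-mixing if and only if, for some $n$, all fold products of $n$ components have bounded densities. Otherwise its coefficient $\psi_n$ is infinite for every $n$.
\item If $C$ is symmetric and $\kappa(C^{2r})\le K$ for an integer $r\ge1$, then every probability density $f\in L^2$ satisfies
\begin{equation}\label{nash}
\|Cf\|_2\le K^{1/(2r)}\|f\|_2^{1-1/r}.
\end{equation}
\end{enumerate}
\end{proposition}

\section{Perturbations of copulas and $\psi$-mixing}
\subsection{On convex combinations}

\begin{theorem}\label{counter}
Let $0<\varepsilon<1$. For each of the three requirements below, there are absolutely continuous copulas $A,B$ with densities at least $1-\varepsilon$ that meet the requirement and satisfy
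$$\psi_m((1-\theta)A+\theta B)=\infty\qquad\text{for all } m\ge1 \text{ and } \theta\in(0,1).$$
\begin{enumerate}
\item $B=A^T$ and $\psi_2(A)=\psi_2(B)\le\varepsilon$.
\item $A$ and $B$ are symmetric, and $\psi_3(A),\psi_3(B)\le\varepsilon$.
\item $A$ and $B$ are symmetric, and $\psi_5(T)\le\varepsilon$ for every fold product $T$ of one or more factors from $\{A,B\}$.
\end{enumerate}
In the third requirement, $5$ cannot be replaced by $4$.
\end{theorem}

In each case $A$ and $B$ are $\psi$-mixing. In the third case, every periodic schedule of the two transitions gives $\psi$-mixing, while choosing the transition by tossing a coin does not. The next theorem shows that the lags $2$ and $3$ are also the smallest possible.

\begin{theorem}\label{repair}
Fix $k\ge2$ and integers $n_1\ge n_2\ge\dots\ge n_k\ge1$. Consider the assertion that all convex combinations of $C_1,\dots,C_k$ are $\psi$-mixing whenever each $C_i$ is $\psi$-mixing and $\psi_{n_i}(C_i)<\infty$.
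\begin{enumerate}
\item It holds for arbitrary copulas if and only if $n_2=1$.
\item It holds for symmetric copulas if and only if $n_2\le2$.
\end{enumerate}
\end{theorem}

\subsection{On fold products}
By Proposition \ref{basic}, $\psi$-mixing of a combination of $\psi$-mixing copulas depends only on which fold products have bounded densities. All the possibilities can be described.

\begin{theorem}\label{class}
For a set $I$ of nonempty words over $\Sigma$, the following are equivalent.
\begin{enumerate}
\item $I=\{w:\psi(C_w)<\infty\}$ for some family of copulas over $\Sigma$.
\item $I$ obeys three rules:
\begin{itemize}
\item[(a)] a word with a subword in $I$ belongs to $I$;
\item[(b)] if $w\in I$, then $w^*\in I$;
\item[(c)] if $xx^*\in I$ and $z^*z\in I$, then $xyz\in I$ for every word $y$, possibly empty.
\end{itemize}
\item For every $\varepsilon\in(0,1)$ there is a family of absolutely continuous copulas over $\Sigma$, with densities at least $1-\varepsilon$, such that $\psi(C_w)\le\varepsilon$ for $w\in I$ and $\psi(C_w)=\infty$ for $w\notin I$.
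\end{enumerate}
\end{theorem}

In particular, replacing finiteness of some coefficients by a small positive bound does not force any further product to have a bounded density. Every conceivable pattern of $\psi$-mixing faces of a simplex also occurs.

\begin{corollary}\label{faces}
Let $\mathscr F$ be a family of nonempty subsets of $\{1,\dots,k\}$ that contains the singletons and all nonempty subsets of its members. There are symmetric copulas $C_1,\dots,C_k$ such that a convex combination $\sum\theta_iC_i$ is $\psi$-mixing if and only if $\{i:\theta_i>0\}\in\mathscr F$.
\end{corollary}

\subsection{On perturbations that preserve $\psi$-mixing}
We say that $D$ \emph{preserves $\psi$-mixing} if $(1-\theta)C+\theta D$ is $\psi$-mixing for every $\psi$-mixing $C$ and every $\theta\in(0,1)$. Longla et al. (2021) showed that $\Pi$ has this property and $M$ does not. By Theorem \ref{counter}, being $\psi$-mixing is not sufficient. The property turns out to depend only on the concentration function
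$$Q(u,v)=\sup\{D[E,F]:\ |E|=u,\ |F|=v\},\qquad u,v\in(0,1].$$

\begin{theorem}\label{safe}
For a copula $D$, the following are equivalent.
\begin{enumerate}
\item $D$ preserves $\psi$-mixing.
\item $(C+D)/2$ is $\psi$-mixing for every absolutely continuous $C$ with $C^2=\Pi$.
\item There are $k\ge1$ and $K<\infty$ such that, for all $u_0,\dots,u_k\in(0,1]$,
\begin{equation}\label{Q}
Q(u_0,u_1)Q(u_1,u_2)\cdots Q(u_{k-1},u_k)\le K\,u_0u_1\cdots u_k.
\end{equation}
\item There is $j\ge1$ such that every fold product with at least $j$ factors equal to $D$ has a bounded density, whatever its other factors are.
\end{enumerate}
If $D$ is symmetric, they are also equivalent to the following.
\begin{enumerate}
\item[5.] $(C+D)/2$ is $\psi$-mixing for every symmetric $\psi$-mixing $C$.
\end{enumerate}
\end{theorem}

Thus a perturbation that destroys $\psi$-mixing for some chain already destroys it for a $1$-dependent chain.

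\begin{corollary}\label{Lp}
The copulas that preserve $\psi$-mixing form a convex set, closed under fold products with arbitrary copulas on either side. This set contains every copula with a density $d$ such that, for some $p>1$, the integrals $\int_0^1d(u,v)^p\,dv$ and $\int_0^1d(v,u)^p\,dv$ are essentially bounded in $u$.
\end{corollary}

\subsection{On what remains for symmetric copulas}
A bounded density means that $C[E,F]\le K(|E||F|)^s$ with $s=1$. Dependence coefficients with other exponents were studied by Bradley and Bryc (1985). For combinations of symmetric $\psi$-mixing copulas, the admissible exponent tends to $1$ with the lag. For an integer $n\ge3$ put
$$r=\lceil n/2\rceil,\qquad q=1-\frac1r,\qquad s_{2k}=1-\frac{q^k}2,\qquad s_{2k+1}=1-\Big(1-\frac1n\Big)\frac{q^k}2.$$

\begin{theorem}\label{exponent}
Let $n\ge3$.
\begin{enumerate}
\item Let $S$ be a convex combination, with positive weights, of symmetric copulas $C_i$ with $\kappa(C_i^n)\le K$. Then for all $m\ge1$ and all $E,F$,
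$$S^m[E,F]\le K(|E||F|)^{s_m}.$$
If one of the $C_i$ is $\psi$-mixing, then for every $s<1$,
$$\sup_{E,F}\frac{\big|S^m[E,F]-|E||F|\big|}{(|E||F|)^s}\to0\quad\text{exponentially fast as } m\to\infty.$$
\item For every $\varepsilon\in(0,1)$ there are symmetric copulas $A,B$ with $\psi_n(A),\psi_n(B)\le\varepsilon$ such that $S=(1-\theta)A+\theta B$ satisfies
$$\sup_{E,F}\frac{S^m[E,F]}{(|E||F|)^s}=\infty\qquad\text{for all }\theta\in(0,1),\ m\ge1 \text{ and } s>s_m.$$
\end{enumerate}
\end{theorem}

The loss is visible even when all densities are bounded. A checkerboard copula of order $N$ has a density that is constant on the cells of the regular $N\times N$ grid. It amounts to a doubly stochastic matrix. Its $\psi$-mixing time $\tau(C)=\min\{m:\psi_m(C)\le1/2\}$ is the usual uniform mixing time of that matrix.

\begin{corollary}\label{finite}
Fix $n\ge3$ and $\theta\in(0,1)$. As $N\to\infty$, the maximum of $\tau((1-\theta)A+\theta B)$ over symmetric checkerboard copulas $A,B$ of order $N$ with $\tau(A),\tau(B)\le n$ is
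$$(2+o(1))\,\frac{\log\log N}{\log(1/q)}.$$
\end{corollary}

The order $\log\log N$ is the one found by Hermon (2018) for changes of edge weights. Here both components mix in a fixed number of steps, and the leading constant is determined.

\section{Examples and final comments}

\begin{exam}\label{simple}\rm
If neither symmetry nor absolute continuity is required, there is a very simple counterexample. Let $A$ move a point $u<1/2$ with equal probabilities to $u+1/2$ or to a uniform point of $[0,1/2)$. Let it move a point $u\ge1/2$ to a uniform point of $[0,1]$. Then $A^2=(A^T)^2=\Pi$. The chain generated by $S=(1-\theta)A+\theta A^T$ alternates between $u$ and $u+1/2$ for $m$ steps with a positive probability that does not depend on $u<1/2$. Hence $S^m[E,F]/(|E||F|)^s$ is unbounded for every $m$ and every $s>1/2$. So symmetry cannot be dropped from Theorem \ref{exponent}.
\end{exam}

\begin{exam}\rm
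Longla et al. (2021) consider the copula $C_6$ of $(X+Z,Y+Z)$ for independent uniform variables $X,Y,Z$. Put $J_x=[0,1]\cap[x-1,x]$. At the quantile levels $u,v$ of the points $x,y$, the density of $C_6$ is
$$\frac{|J_x\cap J_y|}{|J_x||J_y|}\le\frac1{|J_y|}=(2\min(v,1-v))^{-1/2}.$$
Since $C_6$ is symmetric, Corollary \ref{Lp} applies with $p=3/2$, and $C_6$ preserves $\psi$-mixing. For $u,v\le1/2$ its density equals $(2\max(u,v))^{-1/2}$, so $\psi_1(C_6)=\infty$.
\end{exam}

Corollary 2.3.4 of Longla et al. (2021) was deduced from the assertion disproved above. It says that $C_\theta=C+\theta(u-C)(v-C)$ is $\psi$-mixing when $C$ and $C_1$ are. This corollary remains true, and for $\theta<1$ it needs no assumption on $C_1$.

To see this, we use a two-sample representation in the spirit of Dolati and \'Ubeda-Flores (2009). Take independent pairs $(X,Y)$ and $(X',Y')$ with copula $C$. Keep $(X,Y)$ if they are concordant, and take $(X,Y')$ otherwise. By exchangeability of the pairs, the resulting distribution function is
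$$C(u,v)+P(X\le u<X',\ Y'\le v<Y)=C_1(u,v).$$
So the measure of $C_1$, and hence that of $C_\theta=(1-\theta)C+\theta C_1$, is dominated by the measure of $C+\Pi$. It follows that $\kappa(C_\theta^n)\le\kappa(C^n)+2^n$. For $\theta<1$, $\rho(C^n)<1$ implies $\rho(C_\theta^n)<1$, and Proposition \ref{basic} applies.

\section{Proofs}
\subsection{Proof of Proposition \ref{basic}}
Below, $f$ and $g$ are square integrable probability densities. The coefficient $\kappa(C)$ is the supremum of $\langle f,Cg\rangle$ over such pairs.

For the first statement, $\langle f,ULVg\rangle=\langle U^Tf,LVg\rangle$, and $U^Tf$ and $Vg$ are again probability densities. This gives the first inequality. The same quantity is at most $\|U^Tf\|_2\|Vg\|_2$, where $\|U^Tf\|_2^2=\langle f,UU^Tf\rangle$ and $\|Vg\|_2^2=\langle g,V^TVg\rangle$. This gives the second.

The conditions in the second statement are clearly necessary. If they hold, then $C^ng$ and $(C^T)^nf$ are probability densities bounded by $\kappa(C^n)$, so their squared $L^2$ norms are at most $\kappa(C^n)$. Since $C^{2n+j}-\Pi=C^n(C^j-\Pi)C^n$, we get $\psi_{2n+j}(C)\le\kappa(C^n)\rho(C^j)$. This tends to $0$ exponentially, because $\rho$ is submultiplicative.

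For the third statement, let $S$ be the combination. If a component has $\rho(C^n)<1$, then $\rho(S^n)<1$ by convexity of $\rho$. Moreover, $S^n$ has a bounded density exactly when all products in its expansion do. Now apply the second statement with $n$ large.

Finally, Jensen's inequality for the spectral measure of the positive semidefinite operator $C^2$ gives
$$\Big(\frac{\|Cf\|_2^2}{\|f\|_2^2}\Big)^r\le\frac{\langle f,C^{2r}f\rangle}{\|f\|_2^2}\le\frac K{\|f\|_2^2},$$
which is \eqref{nash}.

\subsection{Copulas built from weighted paths}
Products of kernels on $[0,1]^2$ are understood as compositions of integral operators.

\begin{lemma}\label{completion}
Let $R\ge0$ be a kernel whose margins $f(u)=\int R(u,v)\,dv$ and $g(v)=\int R(u,v)\,du$ are at most $\delta<1$. Then
$$R+G,\qquad\text{where}\quad G(u,v)=\frac{(1-f(u))(1-g(v))}{1-\iint R},$$
is the density of a copula, called the completion of $R$. Completion commutes with transposition. If $C_1,\dots,C_n$ are the completions of such kernels $R_1,\dots,R_n$, then the density $c$ of $C_1\cdots C_n$ satisfies
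$$\max\{R_1\cdots R_n,\ (1-\delta)^2\}\le c\le R_1\cdots R_n+(1-\delta)^{-2}.$$
\end{lemma}

\noindent\emph{Proof.} Both margins of $R+G$ equal $1$, and $(1-\delta)^2\le G\le(1-\delta)^{-1}$. This gives everything except the upper bound. For that, write
$$C_1\cdots C_n-R_1\cdots R_n=\sum_{j=1}^nR_1\cdots R_{j-1}G_jC_{j+1}\cdots C_n.$$
The kernel of the $j$-th term is at most $\delta^{j-1}/(1-\delta)$. \hfill$\square$

\medskip
A \emph{weighted path} has vertices $0,\dots,m$ with heights $h_i>0$. The edge between $i-1$ and $i$ has a letter $a_i\in\Sigma$ and a length $d_i\ge|h_i-h_{i-1}|$. A step from $i-1$ to $i$ reads $a_i$, and the opposite step reads $a_i^*$. So a walk reads a word, and its length is the sum of the lengths of its steps. A walk from $i$ to $j$ is \emph{short} if its length is less than $h_i+h_j$.

A \emph{copy} of the path at scale $t\in(0,1)$ consists of disjoint intervals $E_0,\dots,E_m\subset[0,1]$ with
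$$t^{2h_i}\le|E_i|\le2t^{2h_i}.$$
Take at most countably many copies of weighted paths, with all intervals disjoint. Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon/10$. Define kernels $R_a$ as follows. In each copy, for each step $i\to j$ of length $d$ that reads $a$, the kernel $R_a$ spreads the mass $\eta t^{h_i+h_j+d}$ uniformly over $E_i\times E_j$. Elsewhere $R_a=0$.

Since $d\ge|h_i-h_j|$, each such mass is at most $\eta\min(|E_i|,|E_j|)$. Each vertex has at most two neighbours, so the margins of $R_a$ are at most $\delta=2\eta$. Let $C_a$ be the completion of $R_a$. Then $C_{a^*}=C_a^T$, and the density of $C_a$ is at least $(1-\delta)^2\ge1-\varepsilon$.

\begin{lemma}\label{paths}
\begin{enumerate}
\item If no short walk in any of the paths reads the nonempty word $w$, then $\psi(C_w)\le\varepsilon$.
\item If a walk from $i$ to $j$ with $n$ steps and length $\ell$ reads $w$, then in a copy at scale $t$ the density of $C_w$ on $E_i\times E_j$ is at least $2^{-n-1}\eta^nt^{\ell-h_i-h_j}$.
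\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} For $w=a_1\cdots a_n$, the kernel $R_w=R_{a_1}\cdots R_{a_n}$ is a sum over copies and over walks that read $w$. A walk $i=i_0,\dots,i_n=j$ of length $\ell$ contributes, on $E_i\times E_j$, the product of the masses of its steps divided by $|E_{i_0}|\cdots|E_{i_n}|$. This equals
$$\eta^n\,t^{\ell-h_i-h_j}\prod_{l=0}^n\frac{t^{2h_{i_l}}}{|E_{i_l}|},$$
and each factor in the last product lies in $[1/2,1]$. The second statement follows from Lemma \ref{completion}.

A walk that is not short contributes at most $\eta^n$, and at most $2^n$ walks with $n$ steps start at a given vertex. So in the first statement $R_w\le\delta$, and the density of $C_w$ lies between $(1-\delta)^2$ and $\delta+(1-\delta)^{-2}$. As $\delta=\varepsilon/5$, both numbers are within $\varepsilon$ of $1$. \hfill$\square$

\medskip
Given at most countably many weighted paths, take infinitely many copies of each, with $|E_i|=t^{2h_i}$. Choose the scales so small that all intervals fit disjointly in $[0,1]$. The scales of each path then tend to $0$. We call the resulting $(C_a)$ the family \emph{associated} with the paths. By Lemma \ref{paths},
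\begin{equation}\label{dichotomy}
\psi(C_w)=\infty\ \text{ if some short walk reads }w,\qquad \psi(C_w)\le\varepsilon\ \text{ otherwise.}
\end{equation}
The next lemma supplies paths with very few short walks.

\begin{lemma}\label{marked}
Let $w=xaz$, where $a$ is a letter and the words $x,z$ may be empty. There is a weighted path in which $w$ is read by a short walk, and every short walk reads a subword of one of
$$w,\qquad w^*,\qquad pp^*\ \ (p\text{ a prefix of }x),\qquad p^*p\ \ (p\text{ a suffix of }z).$$
In particular, if $z$ is empty, every short walk reads a subword of $w$ followed by a subword of $w^*$, either of which may be empty.
\end{lemma}

\noindent\emph{Proof.} Label the edges by the letters of $w$, and call the edge of the displayed letter $a$ marked. Give it length $1$, and give both its ends height $1$. Let the heights double at each step away from it. Give every other edge a length equal to the difference of the heights of its ends, which is also the height of its lower end. The straight walk from $0$ to $m$ has length $h_0+h_m-1$, so it is short.

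Consider any walk from $i$ to $j$. Let $h$ be the least height it visits, and cut the walk at one such visit. Let $\omega$ be the total length of the steps that go up before the cut or down after it. Let $\nu$ be the number of crossings of the marked edge. The length of the walk is
$$(h_i-h)+(h_j-h)+2\omega+\nu,$$
so it is short exactly when $2\omega+\nu<2h$. Every unmarked edge it uses has length at least $h$, and $\nu\ge1$ implies $h=1$. Hence a short walk has $\omega=0$ and $\nu\le1$.

If $\nu=1$, the walk descends, crosses the marked edge and ascends on the other side. It reads a subword of $w$ or of $w^*$. If $\nu=0$, it stays on one side, moving first towards the marked edge and then away from it. On the side of $x$ it reads a subword of some $pp^*$, and on the side of $z$ a subword of some $p^*p$. \hfill$\square$

\subsection{Proof of Theorem \ref{counter} and Theorem \ref{repair}}
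For Theorem \ref{counter}, by \eqref{dichotomy} it is enough to find paths whose short walks read arbitrarily long words, but none of the words required to have $\psi\le\varepsilon$.

For the first requirement, take $\Sigma=\{a,a^*\}$ and a single edge with letter $a$, length $0$ and both heights $1$. All walks are short. They read alternating words, so never $aa$ or $a^*a^*$.

For the other two, take $\Sigma=\{a,b\}$ with the trivial involution. Fix an infinite word, and apply Lemma \ref{marked} to each of its nonempty prefixes, with $z$ empty. For the second requirement use $abab\cdots$. A concatenation of two alternating words is neither $aaa$ nor $bbb$.

For the third requirement use the Thue--Morse word. By the theorem of Thue (1912), for no $l\ge1$ does it have a subword with $2l+1$ letters and period $l$. The same is true of its reversed prefixes. If $y$ has $l$ letters and $y^5$ is cut into two pieces, one piece has at least $2l+1$ letters and period $l$. So no short walk reads a fifth power.

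To see that $5$ is optimal, let $A,B$ be symmetric, with $\psi_4(A)$, $\psi_4(B)$ and $\psi_4(AB)$ finite. Cut a product of $18$ factors into halves. If one half alternates, it contains $(AB)^4$. Otherwise each half contains $A^2$ or $B^2$, and the product contains a block $ULV$ with $U,V\in\{A^2,B^2\}$, where possibly $L=M$. In both cases the product has a bounded density by Proposition \ref{basic}(1). Hence $\psi_{18}((1-\theta)A+\theta B)<\infty$.

We turn to Theorem \ref{repair}. Necessity follows from Theorem \ref{counter}, with $C_i=\Pi$ for $i\ge3$. For sufficiency we use Proposition \ref{basic}(3). If $n_2=1$, a product of $n_1$ factors either equals $C_1^{n_1}$ or has a factor with a bounded density. So it has a bounded density.

Suppose that the copulas are symmetric and $n_2\le2$, and let $l=\lceil n_1/2\rceil$. Each half of a product of $2l$ factors contains one of $C_1^l,C_2,\dots,C_k$. These copulas are symmetric, and their squares have bounded densities. By Proposition \ref{basic}(1), the product has a bounded density.

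\subsection{Proof of Theorem \ref{class} and Corollary \ref{faces}}
The third statement of the theorem implies the first. The first implies the second by Proposition \ref{basic}(1) and the identity $C_{w^*}=C_w^T$.

Assume the second statement, and let $w\notin I$ be nonempty. Let $x$ be the longest proper prefix of $w$ with $xx^*\notin I$; the empty prefix qualifies. Write $w=xaz$. If $z$ is nonempty, then $(xa)(xa)^*\in I$ by maximality, so rule (c) gives $z^*z\notin I$. This also holds if $z$ is empty.

If a prefix $p$ of $x$ had $pp^*\in I$, rule (c) would put every word $pyp^*$ in $I$, including $xx^*$. Thus $pp^*\notin I$. In the same way, $p^*p\notin I$ for every suffix $p$ of $z$. By rules (a) and (b), no short walk in the path of Lemma \ref{marked} reads a word of $I$, while one of them reads $w$. Take such a path for each nonempty $w\notin I$. By \eqref{dichotomy}, the associated family satisfies the third statement.

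For the corollary, let $\Sigma=\{1,\dots,k\}$ with the trivial involution. For each nonempty $J\notin\mathscr F$, let $w_J$ list the elements of $J$ once. Take the family associated with the paths that Lemma \ref{marked} gives for all powers of all $w_J$, with $z$ empty. A combination with support $J\notin\mathscr F$ is not $\psi$-mixing, because all powers of $w_J$ are read by short walks.

On the other hand, a short walk with $2k$ steps reads at least $k$ consecutive letters of a power of some $w_J$ or $w_J^*$. So it reads every letter of $J$, and its set of letters is contained in no member of $\mathscr F$. Hence every product of $2k$ factors indexed by a member of $\mathscr F$ has $\psi\le\varepsilon$. Every combination supported by that member therefore has $\psi_{2k}\le\varepsilon<1$, and is $\psi$-mixing.

\subsection{Proof of Theorem \ref{safe} and Corollary \ref{Lp}}
We use that $Q(u,v)\le\min(u,v)$ and $Q(u,1)=Q(1,u)=u$. Statement 1 clearly implies statements 2 and 5.

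\medskip\noindent\emph{Statement 3 implies statement 4.}
Fix copulas $L_1,\dots,L_{k-1}$ and a set $F$ with $|F|=v>0$. Put $\Lambda=1+\log(1/v)$ and define
$$g_1=D1_F,\qquad g_{i+1}=DL_ig_i,$$
$$\varphi_1(u)=\frac{Q(u,v)}u,\qquad \varphi_{i+1}(u)=\sup_{0<u'\le1}\frac{Q(u,u')\varphi_i(u')}u.$$
Taking $u'=1$ shows inductively that $\varphi_{i+1}(u)\ge\varphi_i(1)\ge v$. Condition \eqref{Q} gives $\varphi_k\le Kv$.

We claim that the mean of $g_i$ over any set of measure $u$ is at most $\Lambda^{i-1}\varphi_i(u)$. This is clear for $i=1$. Suppose that it holds for $i$. If $|E|=u$, then $L_i^T1_E$ takes values in $[0,1]$ and has integral $u$. Therefore
$$\int_EL_ig_i=\langle L_i^T1_E,g_i\rangle\le\sup_{|E'|=u}\int_{E'}g_i,$$
and the means of $L_ig_i$ obey the same bound. In particular, if $F_\lambda=\{L_ig_i>\lambda\}$ has positive measure, then $\lambda\le\Lambda^{i-1}\varphi_i(|F_\lambda|)$. Consequently,
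$$D[E,F_\lambda]\le Q(u,|F_\lambda|)\le\frac{u\,\Lambda^{i-1}\varphi_{i+1}(u)}\lambda .$$
We use this for $\lambda>v$, and the bound $D[E,F_\lambda]\le u$ for $\lambda\le v$. Since $0\le L_ig_i\le1$,
$$\frac1u\int_Eg_{i+1}=\frac1u\int_0^1D[E,F_\lambda]\,d\lambda\le v+\Lambda^{i-1}\varphi_{i+1}(u)\log\frac1v\le\Lambda^i\varphi_{i+1}(u).$$
This proves the claim.

Thus every product $T=DL_{k-1}D\cdots L_1D$ satisfies
$$T[E,F]\le K|E||F|\,(1+\log(1/|F|))^{k-1}.$$
So the decreasing rearrangement of $T^T1_E/|E|$ is at most $K(1+\log(1/v))^{k-1}$ at each point $v$, and
$$\big\|T^T1_E/|E|\big\|_2^2\le K':=K^2\int_0^1(1+\log(1/v))^{2k-2}\,dv<\infty.$$
Reversing the order of the $u_i$ shows that $D^T$ also satisfies \eqref{Q}. Hence $\|T'1_F/|F|\|_2^2\le K'$ for every product $T'$ of the same form as $T$. By the Cauchy--Schwarz inequality, $\kappa(TLT')\le K'$ for every copula $L$. Statement 4 follows with $j=2k$.

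\medskip\noindent\emph{Statement 4 implies statement 1.}
Let $C$ be $\psi$-mixing, with $\kappa(C^n)<\infty$. A product of $jn$ factors from $\{C,D\}$ contains at least $j$ factors $D$, or else $n$ consecutive factors $C$. In both cases it has a bounded density, and Proposition \ref{basic}(3) applies.

\medskip\noindent\emph{Statement 2 implies statement 3, and so does statement 5 for symmetric $D$.}
Under either hypothesis, the choice $C=\Pi$ shows that $\kappa(D^{2l})<\infty$ for some $l\ge1$. In particular, $D$ puts no mass on the diagonal. Otherwise its chain would stay in place with positive probability from a set of points of positive measure, and all powers of $D$ would charge the diagonal.

Suppose that statement 3 fails. We construct sets in stages $k=2,3,\dots$, omitting the stage from the notation for the sets and their measures. At stage $k$ we can choose $u_0,\dots,u_{2k-1}$ for which
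$$\Omega_k=\frac{Q(u_0,u_1)\cdots Q(u_{2k-2},u_{2k-1})}{u_0\cdots u_{2k-1}}$$
is as large as we wish. Bounding $Q(u_{i-1},u_i)$ by $u_{i-1}$ for $i\le j$ and by $u_i$ for $i>j$ gives
\begin{equation}\label{small}
u_j\le1/\Omega_k\qquad\text{for every }j.
\end{equation}
For $1\le i\le k$, choose sets with $|E_i|=u_{2i-2}$, $|F_i|=u_{2i-1}$ and $D[E_i,F_i]\ge\frac12Q(u_{2i-2},u_{2i-1})$.

We first make these $2k$ sets disjoint. Divide $[0,1]$ into $N$ equal intervals, and colour them independently and uniformly with $2k$ colours. Keep in $E_i$ only the points of colour $2i-1$, and in $F_i$ only those of colour $2i$. Since $D$ has continuous marginals and no mass on the diagonal, the $2k$ coordinates of $k$ independent pairs with copula $D$ are almost surely distinct. So they fall in different intervals with probability tending to $1$ as $N\to\infty$. For large $N$, the expected new value of $\prod_iD[E_i,F_i]$ is therefore at least $\frac12(2k)^{-2k}$ times the old value. Fix a colouring that achieves this bound.

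We next make different stages disjoint. Put $\gamma_k=2^{-2k-1}(2k)^{-2k}$. By \eqref{small}, the numbers $\Omega_k$ can be chosen successively so large that:
\begin{itemize}
\item $\gamma_k4^{-k}\Omega_k\ge k$;
\item the sets of stage $k$ have total measure at most $2^{-k-2}$, and at most $2^{-k-2}$ times each of the positive numbers $D[E_i,F_i]$ of the earlier stages.
\end{itemize}
When all stages are chosen, remove from each set all the sets of later stages. As the marginals are uniform, each $D[E_i,F_i]$ loses at most half its value. Now all the sets are disjoint, their total measure is less than $1/2$, and at stage $k$,
\begin{equation}\label{kept}
\prod_{i=1}^kD[E_i,F_i]\ge\gamma_k\prod_{i=1}^kQ(u_{2i-2},u_{2i-1}).
\end{equation}

Define a kernel $R$ by giving it, at every stage $k$ and for $1\le i<k$, the value
$$b_i=\frac{Q(u_{2i-1},u_{2i})}{4u_{2i-1}u_{2i}}\quad\text{on }F_i\times E_{i+1},$$
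and the value $0$ elsewhere. Its margins are at most $1/4$. If a copula $C$ has density at least $R$, then \eqref{kept} gives
$$\big(D(CD)^{k-1}\big)[E_1,F_k]\ge\prod_{i=1}^kD[E_i,F_i]\prod_{i=1}^{k-1}b_i\ge\gamma_k4^{-k}\Omega_k\,u_0u_{2k-1}\ge k|E_1||F_k|.$$
The sequence $\kappa(D(CD)^{k-1})$ is nonincreasing, and its $k$-th term is at least $k$. So all its terms are infinite, and $(C+D)/2$ is not $\psi$-mixing. To reach a contradiction, it remains to find such a $C$ in the required class.

For statement 2, choose a set $H$ of measure $1/2$ that contains all the $F_i$ and misses all the $E_i$. Let $f,g$ be the margins of $R$, and note that $\iint R\le1/8$. Put
$$c(u,v)=R(u,v)+\frac{(\frac12-f(u))(\frac12-g(v))}{\frac14-\iint R}\quad\text{on }H\times H^c,$$
and $c=1$ elsewhere. This is the density of a copula $C$, and $c\ge R$. Since $c-1$ vanishes outside $H\times H^c$, we have $C^2-\Pi=(C-\Pi)^2=0$.

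For statement 5, let $C$ be the completion of $R+R^T$, whose margins are at most $1/4$. It is symmetric and has density at least $9/16$, so $\rho(C)<1$. Apply \eqref{nash} to the symmetric copula $D$ and the density $1_E/|E|$. With the Cauchy--Schwarz inequality, this gives
$$Q(u,v)^{2l}\le\kappa(D^{2l})\,u^{l+1}v^l.$$
Because the sets are disjoint, the kernel $(R+R^T)^{2l}$ is supported by the squares $F_i\times F_i$ and $E_{i+1}\times E_{i+1}$. With $u=u_{2i-1}$ and $v=u_{2i}$, its value on $F_i\times F_i$ is
$$b_i^{2l}|F_i|^{l-1}|E_{i+1}|^l\le\frac{Q(u,v)^{2l}}{u^{l+1}v^l}\le\kappa(D^{2l}).$$
The same bound holds on $E_{i+1}\times E_{i+1}$, since $Q$ is symmetric. By Lemma \ref{completion}, $\kappa(C^{2l})<\infty$, so $C$ is $\psi$-mixing. This completes the proof of the theorem.

\medskip
The closure properties in Corollary \ref{Lp} follow from statement 4. For fold products this is immediate. If $D_1,D_2$ satisfy statement 4 with $j_1,j_2$, then expanding the products shows that their convex combinations satisfy it with $j_1+j_2$.

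For the last assertion, choose an integer $k\ge p/(p-1)$. H\"older's inequality gives $Q(u,v)\le K\min(uv^{1/k},u^{1/k}v)$ for some $K$. Taking weighted geometric means of the two bounds, we obtain
$$Q(u_{i-1},u_i)\le K\,u_{i-1}^{1-(i-1)/k}\,u_i^{i/k},\qquad 1\le i\le k.$$
The product of these inequalities is \eqref{Q}, with constant $K^k$.

\subsection{Proof of Theorem \ref{exponent} and Corollary \ref{finite}}
Let $C$ be symmetric with $\kappa(C^n)\le K$. Then $K\ge1$ and $\kappa(C^{2r})\le K$, so \eqref{nash} holds. We also need the inequality
\begin{equation}\label{middle}
\langle f,Cg\rangle\le K^{1/n}(\|f\|_2\|g\|_2)^{1-1/n}
\end{equation}
for probability densities $f,g\in L^2$. For even $n$, it follows from \eqref{nash} by taking the geometric mean of the bounds $\|Cf\|_2\|g\|_2$ and $\|f\|_2\|Cg\|_2$.

For odd $n$ we use the inequality of Mulholland and Smith (1959) and Blakley and Roy (1965). If $P$ is a symmetric matrix with nonnegative entries and $\xi$ is a nonnegative unit vector, then $\langle\xi,P\xi\rangle^n\le\langle\xi,P^n\xi\rangle$. The inequality extends to the operator $P(\xi_1,\xi_2)=(C\xi_2,C\xi_1)$ on $L^2\oplus L^2$. Indeed, the compressions of $P$ to dyadic step functions are matrices of this kind, they have norm at most $1$, and they converge strongly to $P$. With $\xi=2^{-1/2}(f/\|f\|_2,\,g/\|g\|_2)$ we get
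$$\Big(\frac{\langle f,Cg\rangle}{\|f\|_2\|g\|_2}\Big)^n\le\frac{\langle f,C^ng\rangle}{\|f\|_2\|g\|_2}\le\frac K{\|f\|_2\|g\|_2},$$
which is \eqref{middle}.

Inequalities \eqref{nash} and \eqref{middle} pass from the components to $S$ by convexity. Put $f_k=S^k1_E/|E|$ and $g_k=S^k1_F/|F|$. Induction with \eqref{nash} gives
$$\|f_k\|_2\le K^{1/2}|E|^{-q^k/2},\qquad\|g_k\|_2\le K^{1/2}|F|^{-q^k/2}.$$
Since $S$ is symmetric, $S^{2k+j}[E,F]=|E||F|\langle f_k,S^jg_k\rangle$. The Cauchy--Schwarz inequality for $j=0$ and \eqref{middle} for $j=1$ give $S^m[E,F]\le K(|E||F|)^{s_m}$. In the same way,
\begin{equation}\label{decay}
\big|S^{2k+j}[E,F]-|E||F|\big|\le K\rho(S^j)(|E||F|)^{s_{2k}}.
\end{equation}
If a component is $\psi$-mixing, then $\rho(S^j)\to0$ exponentially. Fixing $k$ with $s_{2k}\ge s$ completes the proof of the first statement.

For the second statement we define a weighted path $\Gamma_m$ with $m$ edges. Its letters alternate between $a$ and $b$, and the involution is trivial. For $m=2k$, vertex $i$ has height $q^{-|i-k|}$, and the length of each edge is the difference of the heights of its ends. For $m=2k+1$, we replace the middle vertex by two vertices of height $1$, joined by an edge of length $2/n$.

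A walk that reads $a^n$ or $b^n$ goes back and forth along one edge. On the central edge of $\Gamma_{2k+1}$ its length is $2$, so it is not short. Any other edge has ends of heights $h$ and $qh$, and has length $h/r$. If $n=2r$, the walk has length $2h$. If $n=2r-1$, it joins the two ends and has length $h+qh$. In neither case is it short. So the copulas $A=C_a$ and $B=C_b$ associated with all the paths $\Gamma_m$ have $\psi_n\le\varepsilon$.

Let $k=\lfloor m/2\rfloor$, and let $\ell$ be the length of the straight walk along $\Gamma_m$. Then $\ell-h_0-h_m$ equals $-2$ for even $m$ and $-2(1-1/n)$ for odd $m$. In a copy at scale $t$ we have $|E_0||E_m|=t^{4q^{-k}}$. Lemma \ref{paths} therefore gives
$$S^m[E_0,E_m]\ge c\,(|E_0||E_m|)^{s_m},$$
where $c>0$ does not depend on $t$. Letting $t\to0$ proves the second statement.

For the upper bound in Corollary \ref{finite}, take $K=3/2$. By symmetry, $\rho(A)=\rho(A^n)^{1/n}\le2^{-1/n}$. The same bound holds for $B$, and hence for $S=(1-\theta)A+\theta B$. Applying \eqref{decay} to single cells gives
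$$\psi_{2k+j}(S)\le\tfrac32\,2^{-j/n}N^{q^k}.$$
For $k=\lceil\log\log N/\log(1/q)\rceil$ and $j=4n$, this is at most $3e/32<1/2$.

For the lower bound, fix $\gamma\in(0,1)$ and put
$$k=\Big\lfloor(1-\gamma)\frac{\log\log N}{\log(1/q)}\Big\rfloor,\qquad t=N^{-q^k/2}.$$
Then $t^{-2}\ge\exp((\log N)^\gamma)$. Use a single copy of $\Gamma_{2k}$ at scale $t$, with $\varepsilon=1/2$. Since $t^{2h_i}\ge1/N$, we may let $E_i$ consist of $\lceil Nt^{2h_i}\rceil$ consecutive grid intervals. The total length is at most $2(2k+1)t^2$, so the copy fits in $[0,1]$ for large $N$. The completions $A,B$ are symmetric checkerboard copulas of order $N$. By Lemma \ref{paths}, they satisfy $\tau(A),\tau(B)\le n$, and
$$\kappa(S^{2k})\ge(\theta(1-\theta))^k\,2^{-2k-1}\eta^{2k}\exp((\log N)^\gamma)\to\infty,$$
because $k=O(\log\log N)$. Hence $\tau(S)>2k$ for large $N$. As $\gamma$ is arbitrary, the corollary follows.

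\end{document}
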